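\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\fS}{\mathcal{S}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fV}{\mathcal{V}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\adv}{\mathrm{Adv}}
\newcommand{\ea}{\epsilon_\alpha}
\newcommand{\eb}{\epsilon_\beta}
\newcommand{\el}{\epsilon_\lambda}

\title{Exact Tail Exponents of Softmax Off-Policy Actor Critic\\
with Decaying KL Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast the failure probability of tabular softmax off-policy actor critic can vanish. \citet{zhang2022} run this algorithm with actor step size of order $t^{-\eb}$, a KL weight of order $t^{-\el}$, and no correction of the state distribution. They bound the failure probability of a random iterate by a power of $t$ that worsens as $\el$ grows. We find the largest $\sigma$ for which the last iterate fails with probability at most $\exp(-t^{\sigma-o(1)})$, for every $\eb$ they allow and every $\el>0$. If $\eb+\el<1$, then $\sigma=\min\{\eb+\el,1-\el\}$ over problems with a unique optimal policy, and $\sigma=\eb$ over all problems. If $\eb+\el\ge1$, no positive $\sigma$ works. With a unique optimal policy, faster decay of the regularization therefore improves reliability throughout the range of the earlier analysis, and reliability peaks exactly where that analysis becomes vacuous. All our lower bounds hold with one state, deterministic rewards, and an exact critic.
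\end{abstract}

\section{Introduction}

Actor critic methods improve a policy along a stochastic direction computed from a learned value function. With a tabular softmax policy and exact updates, they reach a globally optimal policy \citep{agarwal2021,mei2020}, even if states are not weighted as the policy gradient theorem prescribes \citep{laroche2021}. \citet{zhang2022} extend this theory to an off-policy algorithm that runs on one trajectory. Their actor has step size $\beta_t\asymp t^{-\eb}$ and a KL regularizer of weight $\lambda_t\asymp t^{-\el}$, where $\el<(1-\eb)/2$. Their guarantee is that a random iterate is $O(\lambda_t)$-optimal except with probability $O(t^{-(1-\eb-2\el)})$. They read this as a trade-off, governed by $\el$, between accuracy and confidence, and they leave sharper rates open.

Later work has greatly improved the dependence of actor critic methods on the accuracy \citep{kumar2024,hamza2026}. The dependence on the confidence is less understood. The closest large deviation bound needs a warm start and conditions on the action probabilities staying bounded below \citep{jongeneel2023}. It thus sets aside the runs that commit to a wrong action.

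In this work, we prove matching upper and lower bounds on the unconditional failure probability of the algorithm of \citet{zhang2022}. The best $\sigma$ in a bound of the form $\exp(-t^{\sigma-o(1)})$ is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\el\le\frac{1-\eb}{2}$ & $\frac{1-\eb}{2}<\el<1-\eb$ & $\el\ge1-\eb$\\
\midrule
unique optimal policy & $\eb+\el$ & $1-\el$ & $0$\\
all problems & $\eb$ & $\eb$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, the positive exponents are attained already at accuracy $O(\lambda_t)$. So in the range studied by \citet{zhang2022}, a larger $\el$ improves both accuracy and confidence. A true trade-off begins exactly where that range ends. At $\el=1-\eb$ the exponent drops discontinuously to zero. Past this point, and also without regularization, we show that bandits with $m\ge3$ actions can fail with probability $\exp(-\Theta(t^{1/(m-1)}))$.

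The upper bounds rest on two facts (Section~\ref{sec upper}). The time-averaged error of the critic concentrates on the timescale of the actor. Also, while the noise is typical, all state values are nearly monotone, whatever the state distribution. Each of the four exponents in the table is matched by a different way to fail (Section~\ref{sec lower}). The least obvious is a cycle in which short stretches of bad luck repeatedly send the actor on long excursions toward a suboptimal action.

\section{Background}

Consider a Markov Decision Process (MDP) with finite state space $\fS$, $m\ge2$ actions, reward function $r$, transition kernel $p$, and discount $\gamma\in[0,1)$. We write $v_\pi,q_\pi$ for the value functions of a policy $\pi$, $\adv_\pi(s,a)\doteq q_\pi(s,a)-v_\pi(s)$, and $v_*$ for the optimal value function. The matrix $P_\pi$ is the transition matrix of $\pi$, on states or on state-action pairs according to context. The softmax policy is $\pi_\theta(a|s)\propto\exp\theta(s,a)$, and $\pi_t\doteq\pi_{\theta_t}$.

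We study Algorithm~1 of \citet{zhang2022}. At step $t$ it draws $A_t$ from a behavior policy $\mu_t(\cdot|S_t)$, observes $S_{t+1}$, and sets
\begin{align}
q_{t+1}(S_t,A_t)&=(1-\alpha_t)q_t(S_t,A_t)+\alpha_t\Big(r(S_t,A_t)+\gamma\sum_b\pi_t(b|S_{t+1})q_t(S_{t+1},b)\Big),\notag\\
\theta_{t+1}(S_t,a)&=\theta_t(S_t,a)+\beta_t\pi_t(a|S_t)\Big(g_t(a)-\sum_b\pi_t(b|S_t)g_t(b)\Big)+\beta_t\lambda_t\Big(\frac1m-\pi_t(a|S_t)\Big)\label{eq actor}
\end{align}
for all $a$, where $g_t(a)\doteq\I_{A_t=a}\,q_t(S_t,a)/\mu_t(a|S_t)$. All other entries are unchanged. The two increments in \eqref{eq actor} are the importance weighted policy gradient and the negative gradient of the KL divergence between the uniform policy and $\pi_t(\cdot|S_t)$. Both sum to zero over $a$, so we may normalize $\sum_a\theta_t(s,a)=0$ for all $s,t$. Let $\fF_t$ be the history up to and including $S_t$. The following assumptions are in force throughout.

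\begin{assumption}\label{assu rates}
(Schedules) $\alpha_t=\alpha(t+t_0)^{-\ea}$, $\beta_t=\beta(t+t_0)^{-\eb}$, and $\lambda_t=\lambda(t+t_0)^{-\el}$, where $\alpha,\beta,\lambda,\el>0$, $0<\ea<\eb<1$, $t_0\ge1$, and $\alpha_0\le1$.
\end{assumption}

\begin{assumption}\label{assu mu}
(Exploration) The uniform policy induces an irreducible chain. The policy $\mu_t$ is $\fF_t$-measurable, and $\mu_t(a|s)\ge\mu_{\min}>0$.
\end{assumption}

Both follow from Assumptions 4.1--4.4 of \citet{zhang2022}, which moreover force $\eb>3/4$ and $\el<(1-\eb)/2$.\footnote{We do not use their optimality theorem. In the version we read, the bound on the term $M_{11}$ in its proof discards a cross term in the case where that term is negative.} An \emph{instance} consists of an MDP, a rule for $\mu_t$, and initial values $\theta_0,q_0$. We measure suboptimality by
\[
\gap_t\doteq\|v_*-v_{\pi_t}\|_\infty ,
\]
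which bounds the loss in return under every initial distribution.

Fix all parameters of the schedules except $t_0$. A number $\sigma>0$ is \emph{guaranteed} on a class of instances if, for each instance in the class, each $\delta>0$, and all sufficiently large $t_0$, we have $\Pr(\gap_t>\delta)\le\exp(-t^\sigma)$ for all large $t$. The \emph{tail exponent} of the class is the supremum of the guaranteed numbers, or $0$ if there are none. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the instance and the schedules, but not on $t$.

\section{Upper Bounds on the Failure Probability}\label{sec upper}

In this section, we assume $\eb+\el<1$. Fix a large $t$ and a constant $h\in(0,1]$. Working backward from $t$, cut the steps in $[t/2,t)$ into \emph{blocks} of $n\doteq\lceil h/\beta_t\rceil$ steps, discarding any remainder. There are $\Theta(t\beta_t)$ blocks. On them, $\alpha_k,\beta_k,\lambda_k$ exceed $\alpha_t,\beta_t,\lambda_t$ by a factor of at most two.

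\subsection{Concentration of the Critic}

The critic remembers about $1/\alpha_t$ samples, which limits its reliability at any one time. The actor, however, only responds to a time average of the critic.

\begin{proposition}\label{prop critic}
(Averaged error of the critic) For every $h$ and $\eta>0$ there is $c>0$ such that, for large $t$ and every block $I$ with first step $j$,
\[
\Pr\Big(\frac1n\sum_{k\in I}\|q_k-q_{\pi_k}\|_\infty>\eta\;\Big|\;\fF_j\Big)\le\exp(-c/\beta_t).
\]
\end{proposition}
\noindent We prove Proposition~\ref{prop critic} in Section~\ref{proof critic}. It explains why $\ea$ appears in none of our exponents.

\subsection{Concentration of the Actor}

Let $f_k(s,a)\doteq\pi_k(a|s)\adv_{\pi_k}(s,a)$. For a block $I$ with first step $j$, let $I(s)\doteq\{k\in I:S_k=s\}$. Given $\eta>0$, call the block \emph{good} if for all $s,a$,
\begin{gather}
\sum_{k\in I(s)}\beta_k\ge c_0h,\tag{G1}\\
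v_{\pi_{j+n}}(s)-v_{\pi_j}(s)\ge\sum_{k\in I(s)}\beta_k\sum_bf_k(s,b)^2-\eta,\tag{G2}\\
\Big|\theta_{j+n}(s,a)-\theta_j(s,a)-\sum_{k\in I(s)}\beta_k\big(f_k(s,a)+\lambda_k(\tfrac1m-\pi_k(a|s))\big)\Big|\le\eta\,\pi_j(a|s)\big(1-\pi_j(a|s)\big),\tag{G3}
\end{gather}
and \emph{bad} otherwise. Here $c_0$ is the visitation constant of Lemma~\ref{lem visits}.

\begin{lemma}\label{lem good}
(Bad blocks are rare) For every $h,\eta$ there is $c>0$ such that, for large $t$, each block is bad with probability at most $\exp(-c/\beta_t)$, conditionally on the history at its start.
\end{lemma}

\begin{lemma}\label{lem recover}
(Recovery from any history) For every small $\rho>0$ there are $h,\eta_0,C$ such that the following holds for $\eta\le\eta_0$ and large $t$. Within any block, $v_{\pi_k}$ varies by at most $\rho/2$. At the end of any $W\doteq\lceil C\lambda_t^{-1}\log t\rceil$ consecutive good blocks, $\gap\le2\rho$.
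\end{lemma}
\noindent These lemmas are proved in Sections~\ref{proof good} and~\ref{proof recover}. They lead to our upper bounds.

\begin{theorem}\label{thm upper}
(Tail of the last iterate) Let $\eb+\el<1$.
\begin{enumerate}
\item[(i)] For every instance and $\delta>0$, there is $c>0$ such that $\Pr(\gap_t>\delta)\le\exp(-ct^{\eb})$ for large $t$.
\item[(ii)] If the optimal policy is unique, there are $c,C>0$ such that for large $t$,
\[
\Pr(\gap_t>C\lambda_t)\le\exp\big(-ct^{\eb+\el}\big)+\exp\big(-ct^{1-\el}/\log t\big).
\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{proof upper}. In (ii), the first term accounts for runs that come close to the optimum and then leave it. The second accounts for runs that never come close during $[t/2,t]$, and so must meet a bad block in every recovery period. This second estimate looks wasteful, since it allows one bad block to spoil about $1/\lambda_t$ good ones. We show next that its exponent cannot be improved.

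\section{Lower Bounds on the Failure Probability}\label{sec lower}

By a \emph{bandit} we mean an instance with one state, $\gamma=0$, uniform $\mu_t$, $\theta_0=0$, $q_0=r$, and rewards
\[
33/32\ge r_1\ge r_2\ge\dots\ge r_m\ge1 .
\]
Then $q_t=r$ for all $t$ and $g_t(a)=mr_a\I_{A_t=a}$. The only randomness is in which actions are sampled.

\subsection{Slowly Decaying Regularization}

The simplest way to fail is one late stretch of bad luck.

\begin{proposition}\label{prop burst}
(A late reversal) Let $\eb+\el<1$. In a bandit with $m=2$ and $r_1>r_2$, we have $\Pr(\pi_t(1)\le1/2)\ge\exp(-Ct^{\eb+\el})$ for large $t$.
\end{proposition}
\noindent See Section~\ref{proof burst} for the proof. The next two examples need a way to bound the probability of more elaborate trajectories. Let $\tau_k\doteq\sum_{j<k}\beta_j$, and let $\bar\lambda(\tau)\doteq\lambda_k$ on $[\tau_k,\tau_{k+1})$. The mean field of \eqref{eq actor} is
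\[
b_a(\theta,\tau)\doteq\pi_\theta(a)\big(r_a-\langle\pi_\theta,r\rangle\big)+\bar\lambda(\tau)\big(1/m-\pi_\theta(a)\big).
\]
A \emph{path} is a continuous, piecewise $C^1$ map $\phi$ from $[0,\tau_t]$ to the vectors with sum zero, with $\phi(0)=0$. Its \emph{effort} is
\[
u(\tau)\doteq\max_a\frac{|\dot\phi_a(\tau)-b_a(\phi(\tau),\tau)|}{\pi_{\phi(\tau)}(a)},
\]
and its \emph{forced time} $T(\phi)$ is the measure of $\{\tau:u(\tau)>0\}$. The path is \emph{$c_*$-admissible} if $u\le1/8$ and $\min_a\pi_\phi(a)\ge c_*\bar\lambda$ throughout.

\begin{lemma}\label{lem path}
(Probability of a path) Let $\eb\ge2/3$ and $\eb+\el<1$. Fix a bandit and $c_*>0$. For sufficiently large $t_0$ there is $C$ such that, for every $t$ and every $c_*$-admissible path,
\[
\Pr\big(\|\theta_t-\phi(\tau_t)\|_\infty\le1\big)\ge\exp\big(-C(1+T(\phi))/\beta_t\big).
\]
\end{lemma}
\noindent We prove Lemma~\ref{lem path} in Section~\ref{proof path}. It remains to find paths that end badly and are rarely forced.

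\begin{theorem}\label{thm cycle}
(A recurrent trap) Let $\eb\ge2/3$ and $\eb+\el<1$. In a bandit with $m\ge3$ distinct rewards, for sufficiently large $t_0$ and then large $t$,
\[
\Pr\big(\pi_t(1)\le0.9\big)\ge\exp\big(-Ct^{\,1-\el+\el/\lceil m/2\rceil}\log t\big).
\]
\end{theorem}
\noindent The proof is in Section~\ref{proof cycle}. Each cycle starts with the better half of the actions mildly suppressed. The mean field then commits almost completely to the median action. After a time of order $1/\bar\lambda$, the better actions all recover at once, and at that moment the worse actions are only mildly suppressed. A short forced segment therefore restores the starting position.

\begin{theorem}\label{thm ties}
(Tied optimal actions) Let $\eb\ge2/3$ and $\eb+\el<1$. Consider a bandit with $r_1=\dots=r_{m-1}>r_m$ and $H\doteq\sum_{j=2}^{m-1}1/j\ge4$. For sufficiently large $t_0$ and then large $t$,
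\[
\Pr\big(\pi_t(m)\ge e^{-2}/m\big)\ge\exp\big(-Ct^{\,\eb+3\el/H}\big).
\]
\end{theorem}
\noindent The proof is in Section~\ref{proof ties}. Here noise spreads the logits of the optimal actions. This enlarges the softmax normalizer, so the suboptimal action becomes very unlikely and the regularizer raises its logit. When the spread is undone, that action is far more likely than before.

\subsection{Quickly Decaying Regularization}

When $\eb+\el\ge1$, the regularizer can no longer repair bad luck at the start of the run.

\begin{theorem}\label{thm early}
(An early trap) Consider a bandit with $m\ge3$ and $r_1>r_2>r_3$. Let $\eb\ge1/2$, let $t_0$ be sufficiently large, and then let $t$ be large.
\begin{enumerate}
\item[(i)] If $\eb+\el>1$, or if the regularizer is removed, then
\[
\Pr\big(\pi_t(1)\le1/2\big)\ge\exp\big(-Ct^{1/(m-1)}\big),\qquad
\Pr\big(\gap_t>Ct^{\eb-1}\big)\le\exp\big(-ct^{1/(m-1)}\big).
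\]
\item[(ii)] If $\eb+\el=1$ and $m-1>\kappa\doteq1+\beta\lambda/(1-\eb)$, then $\Pr(\pi_t(1)\le1/2)\ge\exp(-Ct^{\kappa/(m-1)})$.
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{proof early} for the proof. We can now state the main result.

\begin{theorem}\label{thm main}
(Exact tail exponents) Let $\eb\ge2/3$. If $\eb+\el<1$, the tail exponent is $\min\{\eb+\el,1-\el\}$ for instances with a unique optimal policy, and $\eb$ for all instances. If $\eb+\el\ge1$, it is $0$ for both classes.
\end{theorem}
\begin{proof}
Let $\eb+\el<1$. Theorem~\ref{thm upper} shows that every smaller number is guaranteed. Proposition~\ref{prop burst}, together with Theorems~\ref{thm cycle} and~\ref{thm ties} for large $m$, shows that no larger number is. For $\eb+\el\ge1$, apply Theorem~\ref{thm early} with large $m$.
\end{proof}

For illustration, take $\eb$ close to $3/4$, as \citet{zhang2022} recommend. With a unique optimal policy, the exponent rises from $3/4$ to $7/8$ as $\el$ rises to $1/8$, the point where their bound becomes vacuous. It then falls back toward $3/4$ and drops to zero at $\el=1/4$. The values $\el\in\{1/2,2\}$, which do well on average in their experiments, lie beyond this drop.

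\section{Related Work}

The KL regularizer, or log barrier, was analyzed with exact gradients by \citet{agarwal2021}. Stochastic analyses include the regret bounds of \citet{zhang2021reinforce} for a decreasing weight and the bounds in expectation of \citet{cesani2026} for bandits. \citet{ding2021} obtain last-iterate guarantees under entropy regularization. \citet{jongeneel2023} prove a conditional large deviation upper bound of speed $t$ for a fixed entropy weight. Our bounds concern a different algorithm, involve no conditioning, and match in the exponent. In particular, Theorem~\ref{thm main} rules out speed $t$ for every schedule it covers.

Slow escape of softmax policies from suboptimal actions is known for exact gradients \citep{mei2020escape,li2023}. \citet{baudry2025} and \citet{lattimore2026} show that noise can cause large regret for on-policy gradient bandits with a constant step size. The lower bound of \citet{lattimore2026} is the closest precursor of Theorem~\ref{thm early}, since there too the decline of poor actions amplifies an early accident. That work also uses the conservation of the sum of logits and the variable $e^{-\theta}$, as our Lemma~\ref{lem range} does. We know of no earlier work that identifies the tail exponent or its dependence on the regularization schedule.

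Several tools are classical. Proposition~\ref{prop critic} adapts the asynchronous contraction argument of \citet{bertsekas1996}. Lemma~\ref{lem recover} uses a Lyapunov function with finitely many critical values, in the spirit of \citet{benaim1999}. Lemma~\ref{lem path} uses the change of measure behind large deviation lower bounds \citep{freidlin2012}, here over a growing horizon and near the boundary of the simplex.

\section{Conclusion}

We have determined the worst-case tail exponent of softmax off-policy actor critic for every polynomial decay of its KL weight. It depends on whether the optimal policy is unique, and in the unique case it is neither monotone nor continuous in $\el$. Our constants depend on the instance, and our lower bounds use the absence of a baseline in \eqref{eq actor}. Two questions remain open when $\eb+\el<1$: the exact exponent for each fixed number of actions, and the tail at accuracy $O(\lambda_t)$ when optimal actions are tied.

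\appendix

\section{Proofs of Section~\ref{sec upper}}

Since $\alpha_k\le1$, induction gives $\|q_k\|_\infty\le\max\{\|q_0\|_\infty,\|r\|_\infty/(1-\gamma)\}$. Hence $g_k$ is bounded and $\|\theta_{k+1}-\theta_k\|_\infty\le C\beta_k$. Within a block, $\theta$ thus moves by at most $Ch$, and both $\pi(a|s)$ and $1-\pi(a|s)$ change by at most a constant factor. The functions $\pi_\theta,v_{\pi_\theta},q_{\pi_\theta}$ are Lipschitz in $\theta$.

\subsection{Proof of Proposition~\ref{prop critic}}\label{proof critic}

Let $e_k\doteq\|q_k-q_{\pi_k}\|_\infty\le C$ and fix $\eta'\in(0,1)$. Cut the block into $K\doteq\lfloor n/\ell\rfloor$ pieces of $\ell\doteq\lceil1/\alpha_t\rceil$ steps, and a remainder. Since $\ea<\eb$, we have $K\to\infty$, and $\theta$ moves by $o(1)$ within a piece.

In a piece starting at $i$, let $y_k\doteq q_k-q_{\pi_i}$. At the updated pair $(s,a)=(S_k,A_k)$,
\[
y_{k+1}(s,a)=(1-\alpha_k)y_k(s,a)+\alpha_k\big(\gamma(P_{\pi_i}y_k)(s,a)+\xi_k+o(1)\big),
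\]
where $\xi_k$ is bounded and has mean zero given $\fF_k$ and $A_k$. Let $M_k(s,a)\doteq\sum_{l=i}^{k-1}\alpha_l\xi_l\I_{(S_l,A_l)=(s,a)}$. Call the piece \emph{regular} if $\|M_k\|_\infty\le\eta'$ throughout and every pair is visited at least $c_0\ell$ times. By the maximal Azuma inequality and Lemma~\ref{lem visits}, a piece is irregular with conditional probability at most $e^{-c\ell}$.

In a regular piece, $\bar y_k\doteq y_k-M_k$ satisfies, at the updated pair,
\[
\bar y_{k+1}(s,a)=(1-\alpha_k)\bar y_k(s,a)+\alpha_k\big(\gamma(P_{\pi_i}\bar y_k)(s,a)+\zeta_k\big),\qquad|\zeta_k|\le3\eta'.
\]
Let $E\doteq e_i+6\eta'/(1-\gamma)$. While $\|\bar y_k\|_\infty\le E$, the last bracket is at most $(1+\gamma)E/2$ in absolute value. By induction, $\|\bar y_k\|_\infty\le E$ throughout. The step sizes at each pair sum to at least $c_0$, so
\[
\|\bar y_{i+\ell}\|_\infty\le\gamma'E,\qquad\gamma'\doteq\tfrac{1+\gamma}{2}+e^{-c_0}\tfrac{1-\gamma}{2}<1.
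\]
Thus $e_{i+\ell}\le\gamma'e_i+C\eta'$, and $e_k\le e_i+C\eta'$ within the piece, with $C$ independent of $\eta'$. For an irregular piece, both inequalities hold with $C$ in place of $C\eta'$. If $K'$ pieces are irregular, summation gives
\[
\frac1n\sum_{k\in I}e_k\le C\Big(\eta'+\frac{K'+1}{K}\Big).
\]
By Lemma~\ref{lem count}, $K'>\eta'K$ has conditional probability at most $2^Ke^{-c\ell\eta'K}\le e^{-c'n}$. Taking $\eta'$ small finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem good}}\label{proof good}

Lemma~\ref{lem visits} gives (G1). For any vector $x$ and distribution $\pi$,
\begin{equation}\label{eq center}
|x(a)-\langle\pi,x\rangle|\le2(1-\pi(a))\|x\|_\infty .
\end{equation}
Since $\E[g_k|\fF_k]=q_k(S_k,\cdot)$, the increment of $\theta(s,a)$ at a step with $S_k=s$ is therefore
\[
\beta_k\Big(f_k(s,a)+\lambda_k\big(\tfrac1m-\pi_k(a|s)\big)+\pi_k(a|s)\big(1-\pi_k(a|s)\big)\big(\xi_k(a)+O(e_k)\big)\Big),
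\]
where $\xi_k(a)$ is a bounded martingale difference. Divide the last term by $\pi_j(a|s)(1-\pi_j(a|s))$ and sum over $I(s)$. Proposition~\ref{prop critic} controls the part involving $e_k$. Azuma's inequality controls the rest, because $\sum_{k\in I}\beta_k^2\le C\beta_t$. This gives (G3) with the required probability.

The function $\theta\mapsto v_{\pi_\theta}(s)$ has a Lipschitz gradient \citep[Lemma~7]{mei2020}, and
\[
\frac{\partial v_{\pi_\theta}(s)}{\partial\theta(s',a)}=(I-\gamma P_{\pi_\theta})^{-1}(s,s')\,\pi_\theta(a|s')\adv_{\pi_\theta}(s',a)
\]
\citep[Lemma~C.1]{agarwal2021}. The inverse matrix has bounded nonnegative entries, and its diagonal entries are at least one. Hence
\[
v_{\pi_{k+1}}(s)-v_{\pi_k}(s)\ge\beta_k\I_{S_k=s}\sum_bf_k(s,b)^2+\beta_k\xi'_k-C\beta_k(e_k+\lambda_k+\beta_k)
\]
for a bounded martingale difference $\xi'_k$. The same two tools give (G2). \qed

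\subsection{Proof of Lemma~\ref{lem recover}}\label{proof recover}

Let $\fV$ be the finite set of value functions of deterministic policies. By the Bellman optimality equation, there is $\Delta_0>0$ such that each $v\in\fV\setminus\{v_*\}$ has a pair $(s,a)$ with
\begin{equation}\label{eq improve}
r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s')-v(s)\ge\Delta_0 .
\end{equation}
Take $\rho\le\Delta_0/12$ so small that $3\rho$ is below every nonzero $|v(s)-v'(s)|$ with $v,v'\in\fV$. Let $\chi\doteq(1-\gamma)\rho/(2m)$. Choose $h$ so that, within any block, $v_{\pi_k}$ varies by at most $\rho/2$ and $f_k$ by at most $\chi/2$. Now consider a run of good blocks.

\emph{Labels.} Call a block \emph{slow} if $\|f_j\|_\infty\le\chi$ at its first step $j$. In that case, let $\hat\pi$ choose a most likely action of $\pi_j$ at each state. These actions have advantage at most $m\chi$ in absolute value, so $\|v_{\hat\pi}-v_{\pi_j}\|_\infty\le m\chi/(1-\gamma)=\rho/2$. Label the block with $v_{\hat\pi}\in\fV$. Throughout the block, $v_{\pi_k}$ is within $\rho$ of the label.

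\emph{Labels never decrease.} By (G1) and (G2), a good block that is not slow raises $\sum_sv_\pi(s)$ by at least $c_0h\chi^2/4-|\fS|\eta\ge c_0h\chi^2/8$, if $\eta_0$ is small. So at most $R$ such blocks occur in succession, where $R$ is independent of $\eta$ and $t$. Require $R\eta_0\le\rho$. By (G2), no coordinate of $v_\pi$ falls by more than $\rho$ between two block boundaries of such a succession. Successive labels $v,v'$ thus satisfy $v'\ge v-3\rho$, and hence $v'\ge v$, in every coordinate.

Consequently, no other label occurs between the first and the last block labeled $v$. On this stretch, comparison with the preceding and the following slow block shows that $v_\pi$ is within $2\rho$ of $v$ at block boundaries. So it is within $3\rho$ of $v$ at all steps.

\emph{Suboptimal labels do not last.} If $v\ne v_*$, the pair in \eqref{eq improve} has advantage at least $\Delta_0/2$ on the whole stretch. For large $t$ this gives
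\[
f_k(s,a)+\lambda_k\big(\tfrac1m-\pi_k(a|s)\big)\ge\tfrac14\Delta_0\pi_k(a|s)+\lambda_t/m .
\]
For small $\eta_0$, the first term absorbs the error in (G3). Each block of the stretch then raises $\theta(s,a)$ by at least $c_0h\lambda_t/m$. By Lemma~\ref{lem range}, the stretch has $O(\lambda_t^{-1}\log t)$ blocks.

A run of $W$ good blocks therefore contains a block labeled $v_*$, and all later labels are $v_*$. At the end of the run, $v_\pi\ge v_*-2\rho$. \qed

\subsection{Proof of Theorem~\ref{thm upper}}\label{proof upper}

(i) Take $2\rho\le\delta$. Since $W=o(t\beta_t)$, there are at least $W$ blocks. By Lemma~\ref{lem recover}, failure requires one of the last $W$ blocks to be bad. By Lemma~\ref{lem good}, this has probability at most $We^{-c/\beta_t}$.

(ii) Let $a_*(s)$ be the optimal action, and let $\Delta_*>0$ be the smallest optimality gap of any other action. Define
\[
x(s)\doteq\frac{1-\pi(a_*(s)|s)}{\pi(a_*(s)|s)}=\sum_{b\ne a_*(s)}e^{\theta(s,b)-\theta(s,a_*(s))}.
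\]
The performance difference identity gives $\Delta_*(1-\pi(a_*(s)|s))\le\gap\le C\max_{s'}x(s')$. Choose $\rho$ so small that $\gap\le3\rho$ implies $x(s)\le1$ and $\adv_\pi(s,b)\le-\Delta_*/2$ for $b\ne a_*(s)$. In that region $f(s,b)\le0$ for such $b$, and $f(s,a_*(s))\ge\Delta_*x(s)/4$ because $f(s,\cdot)$ sums to zero. Note also that $\pi(a|s)(1-\pi(a|s))\le x(s)$ for every $a$.

Let $x$ and $x^+$ be the values of $x(s)$ at the start and the end of a block. By \eqref{eq center},
\begin{equation}\label{eq any block}
|\log(x^+/x)|\le C(x+\lambda_t).
\end{equation}
If the block is good and starts with $\gap\le2\rho$, then (G1) and (G3), with $\eta$ small, give $\log(x^+/x)\le-2c_1x+C_1\lambda_t$. With $K\doteq C_1/c_1$, such a block satisfies
\begin{equation}\label{eq good block}
\log(x^+/x)\le-c_1x\qquad\text{whenever }x\ge K\lambda_t .
\end{equation}

\emph{Reaching the optimum.} Under \eqref{eq good block}, $1/x$ grows by at least $c_1$. If $x<K\lambda_t$, then $x^+\le2K\lambda_t$ by \eqref{eq any block}. With Lemma~\ref{lem recover}, it follows that any $W'\doteq W+\lceil C/\lambda_t\rceil$ consecutive good blocks end with $\max_sx(s)\le2K\lambda_t$. There are at least $ct\beta_t\lambda_t/\log t$ disjoint groups of $W'$ consecutive blocks. Each contains a bad block with conditional probability at most $e^{-c/\beta_t}$. So, except with probability $\exp(-ct\lambda_t/\log t)$, some block boundary has $\max_sx(s)\le2K\lambda_t$.

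\emph{Staying there.} Suppose such a boundary exists, but $\max_sx(s)>4K\lambda_t$ at time $t$. Let $j_2$ be the first later boundary at which $x(s)>4K\lambda_t$ for some $s$. Let $j_1$ be the last boundary before $j_2$ with $x(s)\le2K\lambda_t$. Each of the $N$ blocks between them starts with $\gap\le2\rho$ and $K\lambda_t\le x(s)\le4K\lambda_t$, where we use \eqref{eq any block} for the first block. If $N'$ of them are bad, then \eqref{eq any block} and \eqref{eq good block} give
\[
\log2\le C\lambda_tN'-c_1K\lambda_t(N-N').
\]
Hence $N\ge c/\lambda_t$ and $N'\ge cN$. For fixed $j_1,j_2$, Lemma~\ref{lem count} bounds the probability of this by $2^Ne^{-cN/\beta_t}\le\exp(-c'/(\beta_t\lambda_t))$. A union bound over at most $t^2$ pairs finishes the proof. \qed

\section{Proofs of Section~\ref{sec lower}}

Whenever $t_0$ is required to be large, we assume $\lambda_0\le1$. Constants that enter a condition on $t_0$ do not themselves depend on $t_0$.

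\subsection{Proof of Proposition~\ref{prop burst}}\label{proof burst}

The difference $x_k\doteq\theta_k(1)-\theta_k(2)$ satisfies
\[
x_{k+1}=x_k+\beta_k\big(2\pi_k(1)\pi_k(2)(g_k(1)-g_k(2))-\lambda_k\tanh(x_k/2)\big).
\]
The increment is bounded, and it is negative when $x_k\ge2$ and $e^{x_k}\ge10/\lambda_k$. As $\lambda_k$ decreases, $e^{x_k}\le C/\lambda_k$ on every run. Suppose action 2 is sampled at a large step $k$. If $x_k>0$, then $x$ falls by at least $\beta_ke^{-x_k}$, so $e^x$ falls by at least $\beta_k/2$. If $x_k\le0$, then $x_{k+1}\le0$. Sampling action 2 in each of the last $L\doteq\lceil C'/(\beta_t\lambda_t)\rceil=o(t)$ steps thus gives $x_t\le0$. This event has probability $2^{-L}$. \qed

\subsection{Proof of Lemma~\ref{lem path}}\label{proof path}

Let $y_k\doteq\theta_k-\phi(\tau_k)$, let $\bar u_k$ be the average effort on $[\tau_k,\tau_{k+1})$, and set
\[
V_k\doteq\frac{\phi(\tau_{k+1})-\phi(\tau_k)}{\beta_k}-b(\theta_k,\tau_k)-\lambda_ky_k,\qquad U_k\doteq\max_a\frac{|V_k(a)|}{\pi_k(a)}.
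\]
The entries of $V_k$ sum to zero. Since $\|\dot\phi\|_\infty\le2$, on this interval we have $\|\phi-\theta_k\|_\infty\le d_k\doteq\|y_k\|_2+2\beta_k$. If $d_k\le1/4$, then $\pi_\phi(a)\le2\pi_k(a)$ and $|b_a(\phi,\tau)-b_a(\theta_k,\tau)|\le Cd_k\pi_k(a)$. Admissibility also gives $\lambda_k\le2\pi_k(a)/c_*$. Therefore
\[
U_k\le2\bar u_k+Cd_k .
\]
Choose $\varepsilon\in(0,1)$ small and $t_0$ large, so that $\|y_k\|_2\le\varepsilon$ implies $d_k\le1/4$ and $U_k\le1/2$. Let $\vartheta$ be the first $k$ with $\|y_k\|_2>\varepsilon$.

Define a law $Q$ that samples $A_k$ uniformly for $k\ge\vartheta$, and for $k<\vartheta$ from
\[
\nu_k(a)\doteq\frac1m\Big(1+\frac{V_k(a)/\pi_k(a)-\zeta_k}{r_a}\Big).
\]
Here $\zeta_k$ is the average of $V_k(a)/\pi_k(a)$ with weights proportional to $1/r_a$. Then $\nu_k$ sums to one and $|m\nu_k(a)-1|\le2U_k\le1$, so it is a distribution. Under $\nu_k$, the mean of $g_k(a)$ is $r_a+V_k(a)/\pi_k(a)-\zeta_k$. The mean increment of $\theta_k$ is thus $\beta_k(b(\theta_k,\tau_k)+V_k)$. For $k<\vartheta$ it follows that $\E_Q[y_{k+1}|\fF_k]=(1-\beta_k\lambda_k)y_k$, and
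\[
\E_Q\big[\|y_{k+1}\|_2^2\mid\fF_k\big]\le(1-\beta_k\lambda_k)\|y_k\|_2^2+C_1\beta_k^2 .
\]
This has two consequences for large $t_0$. First, $Q(\vartheta\le t)\le C_1\varepsilon^{-2}\sum_k\beta_k^2\le1/2$. Second, $\E_Q[\|y_k\|_2^2\,\I_{k<\vartheta}]\le2C_1\beta_k/\lambda_k$ by induction, because
\[
\frac{\beta_{k+1}/\lambda_{k+1}}{\beta_k/\lambda_k}\ge1-\frac1{k+t_0}\ge1-\frac{\beta_k\lambda_k}2 .
\]

The relative entropy of $\nu_k$ with respect to the uniform law is at most its $\chi^2$ divergence, hence at most $4U_k^2$. Let $P$ be the true law of the first $t$ actions. By the chain rule,
\[
\mathrm{KL}(Q\|P)\le C\sum_{k<t}\big(\bar u_k^2+\beta_k/\lambda_k\big)\le C\,\frac{T(\phi)}{\beta_t}+C(t+t_0)^{1-\eb+\el}\le C\,\frac{1+T(\phi)}{\beta_t},
\]
since $1-\eb+\el<2(1-\eb)\le\eb$. For any event $E$, data processing gives $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2$. Apply this to $E=\{\vartheta>t\}$. \qed

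\subsection{Proof of Theorem~\ref{thm cycle}}\label{proof cycle}

The rewards differ by at most $1/32$. Hence
\begin{equation}\label{eq steer}
|\dot\phi_a|\le\pi_\phi(a)/32\ \text{ and }\ \pi_\phi(a)\ge16\bar\lambda\ \text{ for all }a\quad\Longrightarrow\quad u\le1/8 .
\end{equation}
Write $X_a\doteq e^{-\phi_a}$ and $Z\doteq\sum_ae^{\phi_a}$, so that $\prod_aX_a=1$ and $X_a\pi_\phi(a)=1/Z$. Along the mean field,
\[
\dot X_a=-\big(r_a-\langle\pi_\phi,r\rangle-\bar\lambda\big)/Z-\bar\lambda X_a/m .
\]
If $\dot\Lambda=\bar\lambda/m$ and $\dot z=e^\Lambda/Z$, then $e^\Lambda(X_a-X_b)+(r_a-r_b)z$ is therefore constant.

\emph{Excursions.} Let $d\doteq\lceil m/2\rceil$ and $N\ge1$. Start from the point with $X_a-X_d=(r_a-r_d)N$ for $a<d$ and $X_a=X_d$ for $a>d$, where $X_d>0$ is determined by $\prod_aX_a=1$. Follow the mean field, with $\Lambda=z=0$ initially, until $z=N$. On this \emph{excursion},
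\begin{equation}\label{eq excursion}
X_a-X_d=\begin{cases}e^{-\Lambda}(r_a-r_d)(N-z),&a<d,\\ e^{-\Lambda}(r_d-r_a)z,&a>d.\end{cases}
\end{equation}
So $X_d$ is the smallest coordinate. This gives $X_d\le1$, $\pi_\phi(d)\ge1/m$, and $X_a\le2N$ for all $a$. If $i$ coordinates equal $X_d$, then $X_d^i(2N)^{m-i}\ge1$, and so
\[
\pi_\phi(a)\ge X_d/(mX_a)\ge(2N)^{-m/i}/m\qquad\text{for all }a.
\]
This holds with $i=1$ throughout the excursion, and with $i=d$ at both of its ends.

\emph{The path.} We concatenate cycles, starting from $\phi=0$ and stopping at time $\tau_t$. For a cycle starting at time $s$, define $N$ by $(2N)^{-m}/m=16\bar\lambda(s)$. Then $N\ge1$ for large $t_0$, and $N$ does not decrease from one cycle to the next. Move along a straight line to the start of the excursion of size $N$, at $\ell_\infty$ speed $(2N)^{-m/d}/(32m)$. Then perform the excursion.

Since $\log\pi_\theta(a)$ is concave in $\theta$, all probabilities on the straight segment are at least $(2N)^{-m/d}/m$. By \eqref{eq steer}, the path is $16$-admissible. The segment has length $O(\log(2N))$, so each cycle has forced time at most $C\lambda_t^{-1/d}\log t$.

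\emph{Counting cycles.} We claim that $\int\bar\lambda\ge c$ over each completed cycle. This is clear if $\Lambda$ reaches $1$. Otherwise, for $z\in[N/3,2N/3]$, \eqref{eq excursion} gives
\[
Z\ge1/X_d=\prod_{a\ne d}X_a\ge cN^{m-1}.
\]
The excursion then lasts at least $cN^m=c'/\bar\lambda(s)$. For large $t_0$, we have $\bar\lambda\ge\bar\lambda(s)/2$ on $[s,s+1/\bar\lambda(s)]$, because doubling $k+t_0$ takes time of order $(k+t_0)\beta_k\gg1/\lambda_k$. The claim follows.

As $\int_0^{\tau_t}\bar\lambda\le Ct\beta_t\lambda_t$, we conclude that $T(\phi)\le Ct\beta_t\lambda_t^{1-1/d}\log t$. Finally, $\phi_1\le\phi_d$ on every excursion, and hence on every segment. So $\|\theta_t-\phi(\tau_t)\|_\infty\le1$ implies $\pi_t(1)\le e^2/(1+e^2)<0.9$. Lemma~\ref{lem path} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm ties}}\label{proof ties}

Let $T_*\doteq\lambda_t^{-3/H}$. By Lemma~\ref{lem path}, it suffices to find a $c_*$-admissible path with $\phi(\tau_t)=0$ and $T(\phi)\le2T_*$, where $c_*$ depends only on $m$. Write $\phi=(\psi,-w)+(w/m)\mathbf1$, where $\psi\in\mathbb R^{m-1}$ has sum zero. Abbreviate $\pi=\pi_\phi$. In this bandit,
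\begin{equation}\label{eq tie drift}
|b_a|\le\pi(m)+\bar\lambda\ \text{ for all }a,\qquad b_m\ge\frac{\bar\lambda}{2m}\ \text{ if }\ \pi(m)\le\frac{\bar\lambda}{4m}.
\end{equation}
Let $\varepsilon\doteq e^{-6}/(16m)$ and $L\doteq H^{-1}\log(1/(\varepsilon\lambda_t))$.

First follow the mean field until time $\tau_t-C_0\lambda_t^{-1}\log t$, for a large constant $C_0$. By symmetry $\psi=0$, and $w\ge0$ because $b_m<0$ at $w=0$. By \eqref{eq tie drift}, $\pi(m)\ge\bar\lambda/(4m)$ throughout, so this stage ends with $w\le HL$. From then on $\bar\lambda\in[\lambda_t,2\lambda_t]$. On the segment $\{\psi=0,\ 0\le w\le2L+1\}$, all probabilities are at least $ce^{-2L}\gg\lambda_t$. By \eqref{eq steer}, we can cross this segment in time $CLe^{2L}$, or stand still on it, with effort at most $1/8$.

Next repeat the following round, which starts and ends with $\psi=0$.
\begin{enumerate}
\item[(a)] If $w<2L$, move along the segment to $w=2L$. Call the resulting value $w_0$, and set $\ell\doteq L-w_0/H\in[0,L]$.
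\item[(b)] For $j=m-1,\dots,2$ in turn, move $\psi$ linearly so that $\psi_1,\dots,\psi_{j-1}$ rise by $\ell/j$ and $\psi_j$ falls by $\ell(j-1)/j$.
\item[(c)] Follow the mean field for time $1/\lambda_t$.
\item[(d)] Undo the displacements of (b) in reverse order, then move $\psi$ straight to $0$.
\end{enumerate}
In (b) and (d), $\psi$ moves at speed $ce^{-L}$, and $w$ evolves so that $\dot\phi_m=b_m$.

\emph{Progress.} Stages (b) and (d) last $O(Le^L)$. While $w\ge2L-7$, \eqref{eq tie drift} gives $|\dot w|\le Ce^{-2L}$, so $w$ changes by $o(1)$ in these stages. After (b), $\max_a\psi_a=H\ell$, so $\pi(m)\le e^{-w-H\ell}\le2\varepsilon\lambda_t$. During (c), as long as $\pi(m)\le\lambda_t/(4m)$, each logit has moved by at most $3$. This in turn gives $\pi(m)\le2e^6\varepsilon\lambda_t=\lambda_t/(8m)$, so the condition holds throughout (c). Hence in (c), $w$ falls by an amount in $[1/(2m),6]$ and $\psi$ moves by at most $6$. The round thus ends with $w\le w_0-1/(4m)$.

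\emph{Admissibility.} In (b)--(d), we have $-\ell-6\le\psi_a\le H\ell+6$ and $|w-w_0|\le7$. So $\pi(m)\ge c\lambda_t$, with $c$ depending only on $m$, and $\pi(m)\le Ce^{-L}\pi(a)$ for $a<m$. By \eqref{eq tie drift}, $|b_a|+|\dot w|=o(\pi(a))$ for $a<m$. A coordinate of $\psi$ that is moving in (b) or (d) is within $\ell+12$ of the largest one, so its action has probability at least $ce^{-L}$. With a small enough constant in the speed, the effort is at most $1/8$.

\emph{Conclusion.} Each round lasts between $1/\lambda_t$ and $2/\lambda_t$ and has forced time $O(Le^{2L})$. There are $O(\log t)$ rounds, so their total forced time is $O(\lambda_t^{-2/H}\log^2t)\le T_*$. If $C_0$ is large, the round in progress at time $\tau_t-T_*$ has $w_0=2L$. Interrupt it at that time and return to $\psi=0$ as in (d). Then move along the segment to $\phi=0$, which is reached within time $o(T_*)$, and stay there until $\tau_t$. \qed

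\subsection{Proof of Theorem~\ref{thm early}}\label{proof early}

Let $X_k(a)\doteq e^{-\theta_k(a)}$, $Z_k\doteq\sum_ae^{\theta_k(a)}$, and $\Lambda_k\doteq\frac1m\sum_{j<k}\beta_j\lambda_j$. Define
\[
D_k(a,b)\doteq e^{\Lambda_k}\big(X_k(a)-X_k(b)\big),\qquad\omega_k\doteq\beta_ke^{\Lambda_k}/Z_k .
\]
By \eqref{eq actor}, $e^{\Lambda_{k+1}}X_{k+1}(a)=e^{\Lambda_k}X_k(a)\exp\big(-\beta_k\pi_k(a)(g_k(a)-\langle\pi_k,g_k\rangle-\lambda_k)\big)$. Expanding the exponential and using $X_k(a)\pi_k(a)=1/Z_k$ gives
\begin{equation}\label{eq linear}
D_{k+1}(a,b)=D_k(a,b)-\omega_k\big(g_k(a)-g_k(b)+O(\beta_k)\big).
\end{equation}

\emph{Lower bounds: entering the trap.} Put $\kappa\doteq1$ in case (i). In both cases, $\tau_te^{m\Lambda_t}\le Ct^{\kappa(1-\eb)}$. Let $n\doteq\lceil C_1t^{\kappa/(m-1)}\rceil=o(t)$. Suppose that each of the first $n$ steps samples the action with the lowest logit among $2,\dots,m$, with ties broken by index. This has probability $m^{-n}$.

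An update applies the map $x\mapsto x+\beta_k\lambda_k/m-\beta_k(\langle\pi_k,g_k\rangle+\lambda_k)e^x/Z_k$ to every logit, and then adds $\beta_k\pi_k(A_k)g_k(A_k)$ to the sampled one. For large $t_0$, the map is nondecreasing and $1$-Lipschitz on $x\le\log Z_k$, and the added amount lies in $[0,1]$. So logits $2,\dots,m$ stay within $1$ of each other, and logit $1$ stays lowest. It follows that $X_k(b)\le e$ for $b\ge2$, and $Z_k\le CX_k(1)^{1/(m-1)}$.

Let $\bar D_k$ be the average of $D_k(1,b)$ over $b\ge2$. Then $X_k(1)\le\bar D_k+e$, and \eqref{eq linear} gives
\[
\bar D_{k+1}\ge\bar D_k+\omega_k/2\ge\bar D_k+c\beta_k(\bar D_k+e)^{-1/(m-1)}.
\]
Thus $N\doteq\bar D_n$ satisfies
\begin{equation}\label{eq depth}
N^m\ge c\tau_n^{m-1}\ge C_2\,\tau_te^{m\Lambda_t},
\end{equation}
where $C_2$ can be made arbitrarily large by increasing $C_1$. In particular, $e^{\Lambda_t}=o(N)$. So $\omega_k=o(N)$ uniformly for $k\le t$, and $D_n(a,2)=N\I_{a=1}+o(N)$.

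\emph{Lower bounds: staying in the trap.} Let $z_k\doteq\sum_{j=n}^{k-1}\omega_j$ and $\Delta\doteq r_2-r_3$. By \eqref{eq linear} and Lemma~\ref{lem line}, with conditional probability at least $1/2$,
\[
\big|D_k(a,2)-N\I_{a=1}+(r_a-r_2)z_k\big|\le\Delta(z_k+N)/8\qquad\text{for all }a\text{ and }n\le k\le t.
\]
On this event, $z_k\le N$ implies $D_k(1,2)\ge N/2$. If also $z_k\ge N/2$, then $D_k(a,2)\ge\Delta N/4$ for $a\ge3$, and so
\[
Z_k\ge1/X_k(2)=\prod_{a\ne2}X_k(a)\ge\big(cNe^{-\Lambda_t}\big)^{m-1}.
\]
The steps with $z_k\in[N/2,N]$ thus add at most $C\tau_te^{m\Lambda_t}N^{1-m}$ to $z$. By \eqref{eq depth}, this is at most $N/4$ for large $C_2$. Since each step adds $o(N)$, we get $z_t\le N$. Hence $D_t(1,2)>0$, that is, $\pi_t(1)<\pi_t(2)$. The overall probability is at least $m^{-n}/2$, which proves both lower bounds.

\emph{Upper bound in (i).} Here $\Lambda_k$ is bounded. Let $R_k\doteq\max_{a,b}|D_k(a,b)|$. Since $\prod_aX_k(a)=1$, the largest $X_k(a)$ is of order $1+R_k$, and
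\[
c(1+R_k)^{1/(m-1)}\le Z_k\le C(1+R_k)^{m-1}.
\]
Together with $R_{k+1}\le R_k+C\omega_k$, this gives $(1+R_k)^{m/(m-1)}\le1+C\tau_k$ on every run.

Now put $n\doteq t^{1/(m-1)}$ and $N\doteq\varepsilon\tau_t^{1/m}$, for a small constant $\varepsilon$. Call step $k$ \emph{marked} if $R_k\ge N$ or $k\ge t/2$. If $R_k\ge N$, the last bound gives $k\ge cn$, so $\omega_k/N\le Cn^{-\eb}N^{-m/(m-1)}\le C/n$. If $k\ge t/2$, then $\omega_k/N\le C\beta_t\le C/n$, because $\eb\ge1/2\ge1/(m-1)$.

Apply Lemma~\ref{lem line} with $x=N$ to the weights $\omega_k\I_{k\text{ marked}}$, once for each starting step and each action. By \eqref{eq linear}, except with probability $Cte^{-cn}$,
\[
D_t(a,1)\ge D_j(a,1)+\frac{r_1-r_2}{2}\sum_{k=j}^{t-1}\omega_k-N
\]
for all $a\ge2$ and all $j$ such that steps $j,\dots,t-1$ are marked. Take the least such $j$, and call the sum $z$. Then $j\le\lceil t/2\rceil$ and $R_j\le2N$. So $R_k\le C(N+z)$ for $j\le k\le t$, which gives $z\ge c\tau_t(N+z)^{1-m}$. Hence $(N+z)^m\ge c\tau_t$, with $c$ independent of $\varepsilon$. For small $\varepsilon$, we obtain $D_t(a,1)\ge c\tau_t^{1/m}$, and so $X_t(a)\ge c\tau_t^{1/m}$, for all $a\ge2$. Finally, for $a\ge2$,
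\[
\pi_t(a)\le\frac{X_t(1)}{X_t(a)}=\frac1{X_t(a)\prod_{b\ge2}X_t(b)}\le\frac C{\tau_t}\le Ct^{\eb-1},
\]
which finishes the proof. \qed

\section{Technical Lemmas}

\begin{lemma}\label{lem range}
On every run, $\|\theta_k\|_\infty\le C\log(k+2)$.
\end{lemma}
\begin{proof}
By \eqref{eq actor}, $\theta_{k+1}(s,a)\ge\theta_k(s,a)-C\pi_k(a|s)$. The logits at $s$ sum to zero, so $\pi_k(a|s)\le e^{\theta_k(s,a)}$. Hence $e^{-\theta_k(s,a)}$ grows by at most a constant per step, which bounds every logit from below. The zero sum then bounds every logit from above.
\end{proof}

\begin{lemma}\label{lem visits}
There is $c_0>0$ such that, for all $j$ and large $n$, with probability at least $1-e^{-c_0n}$ given $\fF_j$, every state-action pair is visited at least $c_0n$ times in steps $j,\dots,j+n-1$.
\end{lemma}
\begin{proof}
By Assumption~\ref{assu mu}, after any history, a given pair is visited in the next $|\fS|$ steps with probability bounded below. Apply Azuma's inequality to consecutive groups of $|\fS|$ steps, and take a union bound over pairs.
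\end{proof}

\begin{lemma}\label{lem count}
Suppose each of $N$ successive adapted events has conditional probability at most $\varepsilon\le1$ given the past. Then at least $N'$ of them occur with probability at most $2^N\varepsilon^{N'}$.
\end{lemma}
\begin{proof}
Take a union bound over the subsets of size $\lceil N'\rceil$, and condition successively.
\end{proof}

\begin{lemma}\label{lem line}
Let $\xi_k$ be martingale differences with $|\xi_k|\le B$, and let $\omega_k\in[0,\bar\omega]$ be predictable. For $\eta,x>0$,
\[
\Pr\Big(\exists n:\ \Big|\sum_{k<n}\omega_k\xi_k\Big|>\eta\sum_{k<n}\omega_k+x\Big)\le2\exp\Big(-\frac{2\eta x}{B^2\bar\omega}\Big).
\]
\end{lemma}
\begin{proof}
Let $s\doteq2\eta/(B^2\bar\omega)$. By Hoeffding's lemma, $\exp\big(s\sum_{k<n}\omega_k(\pm\xi_k-\eta)\big)$ is a supermartingale for either sign. Apply Ville's inequality.
\end{proof}

\end{document}
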